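# The Price of Limiting Constraint Violations in Constrained Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many samples it costs to avoid pulling infeasible arms in constrained Pareto Set Identification. As the error probability vanishes, a Gaussian instance has a smallest possible sample complexity and a smallest possible number of infeasible pulls. A learner limited to $c>1$ times the latter may have to exceed the former, and we call the worst-case factor the *price* of the limit. With $d\ge3$ objectives, we prove that the price is $(c/(c-1))^{d-2}$ up to a polynomial in $d$. With $K$ arms and $\log K\ll d=K^{o(1)}$, it is $K^{1/\lfloor c\rfloor+o(1)}$. It is thus almost $K$ for every $c<2$ and drops to about $\sqrt K$ at $c=2$. The lower bounds use one threshold constraint and one infeasible arm. The upper bounds hold for all polyhedra when rejections must be explained, and for monotone constraints otherwise. With neither assumption, the price is infinite.

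## 1 Introduction

In constrained Pareto Set Identification, a learner samples from multivariate arms to find the Pareto Set of those whose means satisfy known linear constraints. Kone, Kaufmann and Richert (2025) introduced the problem with clinical trials in mind, and gave lower bounds and algorithms for its sample complexity. Their constraints concern only the final answer. In a trial, however, each pull of an infeasible arm is a patient who receives an unacceptable treatment. Their paper ends by proposing the study of strategies that control such violations during learning.

We ask how far their sample complexity guarantees can be combined with a guarantee on violations. An infeasible arm can be rejected by measuring it until its infeasibility is evident. If it lies deep inside the region dominated by feasible arms, a much rougher measurement suffices, provided that this region is known. The learner can therefore replace infeasible pulls by feasible ones. With several objectives, many arms may jointly shape the dominated region, and the exchange becomes expensive.

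### 1.1 Setting

Arm $i\in[K]$ yields independent samples from $\mathcal N(\mu_i,I_d)$. The learner knows a nonempty polyhedron $P\subset\mathbb R^d$, and $F=\{i:\mu_i\in P\}$ is the set of feasible arms. Arm $j$ dominates arm $i$ if $\mu_i\le\mu_j$ coordinatewise and $\mu_i\neq\mu_j$. Let $O^*$ be the set of feasible arms that no feasible arm dominates. We consider both tasks of Kone et al. (2025).

**Constrained PSI (cPSI).** The answer is a set $O$, which should equal $O^*$.

**Constrained PSI with explainability (e-cPSI).** The answer is a partition $(O,S,I)$ of the arms. It should have $O=O^*$, every arm of $S$ dominated by a feasible arm, and every arm of $I$ infeasible.

By transitivity, an answer is correct exactly when:

- **(A1)** The arms of $O$ are feasible and none dominates another.
- **(A2)** Each $i\notin O$ is infeasible or dominated by an arm of $O$. In e-cPSI, the former must hold if $i\in I$ and the latter if $i\in S$.

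We call $P$ *monotone* if $P+\mathbb R_+^d\subset P$, as is the case for minimal performance requirements. Unless stated otherwise, **$P$ is arbitrary in e-cPSI and monotone in cPSI**, and every result applies to both tasks.

An instance $\mu$ is *regular* if no mean lies on $\partial P$ and $\min_l[\mu_j(l)-\mu_i(l)]\ne0$ for all $i\neq j$. Regular instances form an open set of full measure, on which feasibility and dominance are locally constant.

An algorithm is $\delta$-correct if, on every instance, it stops with a wrong answer with probability at most $\delta$. A *strategy* is a family of $\delta$-correct algorithms, one for each $\delta$, that stop almost surely on regular instances. We write $N_i$ for the number of pulls of arm $i$, $\tau=\sum_iN_i$ for the sample size, and $V=\sum_{i\notin F}N_i$ for the number of *violations*.

### 1.2 Contributions

In Section 3 we identify the smallest possible number of violations. We then define the price $R_c(d,K)$, the worst-case loss in sample complexity caused by staying within a factor $c$ of that number. Sections 3 and 4 give nearly matching lower and upper bounds on it.

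First, for $d\geq3$ and every $\varepsilon>0$,
$$\frac{(1+1/\varepsilon)^{d-2}}{528\,d^3}\ \le\ \sup_K R_{1+\varepsilon}(d,K)\ \le\ d^7\,(1+1/\varepsilon)^{d-2}.$$
This gives the exact exponent both as $\varepsilon\to0$ and as $d\to\infty$.

Second, for fixed $c>1$, $n=\lfloor c\rfloor$ and $\log K\ll d\le K$,
$$R_c(d,K)=d^{1-1/n}K^{1/n+o(1)},$$
provided that $c$ is not an integer or $d=K^{o(1)}$. The exponent is a step function of $c$. Raising the allowance from $1.01$ to $1.99$ does not improve it.

Third, monotonicity cannot be dropped in cPSI, even with two arms, two objectives and one constraint.

**Notation.** We set $L=\log(1/\delta)$ and $\kappa=c/(c-1)$. The $l$-th coordinate of $x$ is $x(l)$, and $\|x\|$ is its Euclidean norm. The order $\le$, the maximum $\vee$, the minimum $\wedge$ and the positive part $x_+$ act coordinatewise. For $w\ge0$, $|w|$ is the sum of its entries and $\|\lambda-\mu\|_w^2=\sum_iw_i\|\lambda_i-\mu_i\|^2$. Finally,
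$$g(v)=\big(\min_l v(l)\big)_+ ,$$
so that $g(o-x)$ is the distance $o$ must move to stop dominating $x$.

## 2 Related Work

Auer et al. (2016) gave gap-based bounds for Pareto Set Identification, and Crepon et al. (2024) gave an asymptotically optimal algorithm. We use their expression for the cost of making a dominated arm Pareto optimal. Katz-Samuels and Scott (2018, 2019) studied polyhedral feasibility and explained rejections. Kone et al. (2025), the closest work, combined these two lines. All of these papers count every pull equally.

Other works distinguish between pulls. With one objective, Kanarios et al. (2024) minimize arm-dependent costs, and Qin and Russo (2024) describe the asymptotic trade-off between duration and regret. Nouli et al. (2026) study pure exploration under a regret constraint, and Wang et al. (2022) impose safety constraints during exploration. Xue et al. (2026) study Pareto identification with evaluation costs and a fixed budget. We know of no earlier bound on the trade-off between violations and sample complexity in constrained Pareto Set Identification.

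Several tools are borrowed. The passage from algorithms to allocations follows Garivier and Kaufmann (2016) and, for multiple correct answers, Degenne and Koolen (2019). Estimating an allocation from a pilot sample goes back to Kiefer and Sacks (1963). The distribution in Lemma B.2 is built from the capacity-achieving input of the additive exponential noise channel (Verdú, 1996). Lemma D.3 fixes some objectives and maximizes another, as in the approximate Pareto sets of Papadimitriou and Yannakakis (2000).

## 3 On the Complexity of Limiting Violations

### 3.1 The two benchmarks

Let $\mathrm{Alt}(a)$ be the set of instances on which the answer $a$ is wrong. An allocation $w\in\mathbb R_+^K$ *certifies* $a$ at $\mu$ if
$$\|\lambda-\mu\|_w\ge1\qquad\text{for all }\lambda\in\mathrm{Alt}(a).$$
For regular $\mu$, set
$$T^*(\mu)=2\min\{|w|: w\text{ certifies some answer at }\mu\}.$$
This is the characteristic time that Kone et al. (2025) denote by $T^*$ for cPSI and by $T^*_{\mathcal M}$ for e-cPSI.

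Let $\mathcal D=\bigcup_{j\in O^*}\{x:x\le\mu_j\}$ be the dominated region. For $i\notin F$, put $\eta_i=\mathrm{dist}(\mu_i,P)$ and
$$r_i=\begin{cases}\mathrm{dist}(\mu_i,P\setminus\mathcal D)&\text{in cPSI},\\ \max\{\eta_i,\ \mathrm{dist}(\mu_i,\mathbb R^d\setminus\mathcal D)\}&\text{in e-cPSI}.\end{cases}$$
In both cases $r_i\ge\eta_i>0$. We set $V^*(\mu)=\sum_{i\notin F}2/r_i^2$.

**Proposition 3.1.** *On a regular instance, every strategy satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{L}\ge T^*(\mu),\qquad\liminf_{\delta\to0}\frac{\mathbb E[N_i]}{L}\ge\frac2{r_i^2}\quad(i\notin F).$$
*In particular, $\liminf_{\delta\to0}\mathbb E[V]/L\ge V^*(\mu)$.*

The first inequality is the lower bound of Kone et al. (2025). Section 4 shows that $V^*$ can be approached within any factor $c>1$, so it is the optimal rate of violations.

**Definition 3.2.** A strategy is *$(c,R)$-competitive* at $\mu$ if
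$$\limsup_{\delta\to0}\frac{\mathbb E[V]}L\le c\,V^*(\mu)\qquad\text{and}\qquad\limsup_{\delta\to0}\frac{\mathbb E[\tau]}L\le R\,T^*(\mu).$$
The *price* $R_c(d,K)$ is the infimum of the $R$ such that, for every allowed $P\subset\mathbb R^d$ and every number of arms up to $K$, some strategy is $(c,R)$-competitive at all regular instances.

### 3.2 Lower bounds on the price

The next two theorems use only $P=\{x:x(d)\ge0\}$ and instances with one infeasible arm. They apply even to a strategy tailored to the hard instance.

**Theorem 3.3.** *For all $d\ge3$ and $c>1$,*
$$\sup_KR_c(d,K)\ge\frac{\kappa^{d-2}}{528\,d^3}.$$

In the hard instance, the first $d-2$ coordinates of the feasible arms form a fine net around the infeasible arm. The last two coordinates make the feasible arms easy to tell apart, so a sample-optimal learner barely pulls them. A learner with few violations knows the infeasible mean only up to a large ball, and must prove that this whole ball is dominated. Each feasible arm helps with only a small part of it.

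**Theorem 3.4.** *Let $c>1$, $n=\lfloor c\rfloor$ and $\gamma>0$. There are $C,C'>0$, depending only on $c$ and $\gamma$, such that for all $K\geq2$ and $C\log K\le d\le K$,*
$$R_c(d,K)\ge C'\,d^{1-1/n}K^{1/n-\gamma}.$$

Here the objectives are divided into blocks. The integer $n$ appears because, when blocks have fewer than $n+1$ large coordinates on average, a constant fraction of them have at most $n$.

**Proposition 3.5.** *For every $c>1$ and $R\geq1$, there are a non-monotone half-plane $P\subset\mathbb R^2$ and a regular two-armed instance at which no cPSI strategy is $(c,R)$-competitive.*

These three results are proved in Appendix B.

## 4 A Near-Optimal Strategy for Limiting Violations

### 4.1 Moving samples to feasible arms

Call $w$ a *$(c,R)$-allocation* for $\mu$ if it certifies some answer at $\mu$ and
$$w_i\le c/r_i^2\quad\text{for all }i\notin F,\qquad 2|w|\le R\,T^*(\mu).$$
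Suppose that such an allocation $w(\mu)$ has been chosen for every regular $\mu$. Algorithm 1 turns this choice into a strategy.

**Stopping and Recommendation Rules.** The procedure $\mathrm{Test}(t,\beta)$ draws $t_i\geq1$ fresh samples from each arm $i$ and forms their averages $\bar X$. It stops the algorithm if some answer is correct for every $\lambda$ with
$$\|\lambda-\bar X\|_t\le\sqrt{Kd}+\sqrt{2\log(1/\beta)},\tag{1}$$
and returns such an answer.

**Sampling Rule.** A short pilot selects the allocation, and uniform sampling serves as a fallback.

> **Algorithm 1**
>
> 1. Pull each arm $\lceil\sqrt L\rceil$ times. Round the coordinates of the empirical means to multiples of $1/L$ to obtain $\hat\mu$.
> 2. If $\hat\mu$ is regular and $|w(\hat\mu)|\le L$, run $\mathrm{Test}(t,\delta/2)$ with $t_i=1+\lfloor2L(1+L^{-1/16})\,w_i(\hat\mu)\rfloor$.
> 3. For $s=2,3,\dots$, run $\mathrm{Test}(t,\delta2^{-s})$ with $t_i=2^s$ for all $i$.

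**Proposition 4.1.** *Algorithm 1 is $\delta$-correct. At every regular instance it is $(c,R)$-competitive, and $\limsup_{\delta\to0}\mathbb E[N_i]/L\le2c/r_i^2$ for each $i\notin F$.*

**Choice of the Allocation.** Fix a regular $\mu$ and an allocation $w^*$ attaining $T^*(\mu)$. We lower the weights of the arms in
$$J=\{i\notin F:w_i^*>c/r_i^2\}$$
and compensate on the arms of $O^*$. Compensation is needed only for $J'=\{i\in J:r_i>\eta_i\}$.

**Definition 4.2.** A *cover* is a pair $(Q,\mathcal O)$, where $Q\subset\mathbb R_+^d$ is closed, $Q+\mathbb R^d_+\subset Q$, and $\mathcal O$ is a finite family of points. We require that every $y\in Q$ with $\|y\|\le1$ satisfies $y\le o$ for some $o\in\mathcal O$. A *shield* for the cover is a vector $z\in\mathbb R_+^{\mathcal O}$ such that
$$c\|x\|^2+\sum_{o\in\mathcal O}z_o\,g(o-x)^2\ge1\qquad\text{for all }x\in Q.$$

For $i\in J'$, let $\psi_i(y)=(y-\mu_i)/r_i$ and $\mathcal O_i=(\psi_i(\mu_j))_{j\in O^*}$. Let $Q_i=\mathbb R^d_+$ in e-cPSI and $Q_i=\mathbb R_+^d\cap\psi_i(P)$ in cPSI.

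**Lemma 4.3.** *Each $(Q_i,\mathcal O_i)$ is a cover. Suppose that $w_i=c/r_i^2$ on $J$, that $w\ge w^*$ outside $J$, and that $(r_i^2w_j)_{j\in O^*}$ is a shield for $(Q_i,\mathcal O_i)$ for every $i\in J'$. Then $w$ certifies an answer at $\mu$.*

### 4.2 Sample complexity guarantees

Appendix D constructs shields of small total weight. They give the following bounds, achieved by Algorithm 1.

**Theorem 4.4.** *For all $d\ge3$, $c>1$ and $K$, we have $R_c(d,K)\le d^7\kappa^{d-2}$.*

**Theorem 4.5.** *For every integer $n$ with $1\le n<c$,*
$$R_c(d,K)\le1+\frac{16c}{(c-n)^2}\,d^{1-1/n}K^{1/n}.$$
*If $c\geq2$ is an integer, then also $R_c(d,K)\le1+32\,d^4K^{1/c}$.*

Together with Theorems 3.3 and 3.4, these are the two laws stated in Section 1.2. Since $1/c\le\log\kappa\le1/(c-1)$, we can also read them in the other direction.

**Corollary 4.6.** *Let $d\geq3$. If $R_c(d,K)\le R$ for all $K$, then*
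$$c\ge\frac{d-2}{\log(528\,d^3R)}.$$
*Conversely, $c=1+d/\log d$ gives $R_c(d,K)\le d^8$ for all $K$.*

So a method whose sample complexity is always within a fixed power of $d$ of the optimum incurs, on some instance, $\Omega(d/\log d)$ times the necessary violations. This includes every asymptotically optimal method.

**Remark 4.7.** The upper bounds control each infeasible arm separately, and the lower bounds use only one such arm. All results therefore remain true when violations are weighted by positive arm-dependent costs, such as $\eta_i$.

## 5 Conclusion and remarks

Near-optimal sample complexity and a near-minimal number of violations are incompatible in constrained Pareto Set Identification. We determined the worst-case trade-off up to a polynomial in $d$ when the number of arms is unrestricted, and up to $K^{o(1)}$ in the range of Section 1.2.

Our bounds leave the exact exponent open when $d$ is proportional to $\log K$, and when $c$ is an integer and $d$ is a power of $K$. They concern the limit $\delta\to0$. We make no claim that the allocations used by Algorithm 1 can be computed efficiently.

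## A Outline and Change of Distribution

Appendix B proves the lower bounds on the price. Appendix C proves Proposition 4.1 and Lemma 4.3, and Appendix D proves Theorems 4.4 and 4.5. We begin with a change of distribution that treats each answer separately.

**Lemma A.1.** *Let $P$ be any polyhedron. Fix a strategy, a regular $\mu$, a set $A$ of arms, and a sequence $\delta\to0$ along which $\mathbb E[N_i]=O(L)$ for all $i\in A$. Let $\mathcal E_a$ be the event of stopping with answer $a$. Along a subsequence, the limits*
$$p_a=\lim\mathbb P(\mathcal E_a),\qquad w_i^a=\lim\frac{\mathbb E[N_i\mathbf 1_{\mathcal E_a}]}{2L}\quad(i\in A)$$
*exist, and the $p_a$ of the correct answers sum to one. For every $\lambda\in\mathrm{Alt}(a)$ that agrees with $\mu$ outside $A$,*
$$\sum_{i\in A}w_i^a\|\lambda_i-\mu_i\|^2\ge p_a .$$

*Proof.* The first claims follow from boundedness and $\delta$-correctness. Assume $p_a>0$. The log-likelihood ratio of $\mu$ against $\lambda$ at the stopping time is
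$$\Lambda=\tfrac12\sum_{i\in A}N_i\|\lambda_i-\mu_i\|^2+Z,$$
where $Z$ is a stopped martingale with $\mathbb E[Z^2]=\sum_{i\in A}\mathbb E[N_i]\|\lambda_i-\mu_i\|^2=O(L)$. By Jensen's inequality,
$$\delta\ge\mathbb P_\lambda(\mathcal E_a)=\mathbb E[\mathbf 1_{\mathcal E_a}e^{-\Lambda}]\ge\mathbb P(\mathcal E_a)\exp(-\mathbb E[\Lambda\mid\mathcal E_a]).$$
Hence $\mathbb E[\Lambda\mathbf 1_{\mathcal E_a}]\ge\mathbb P(\mathcal E_a)(L+\log\mathbb P(\mathcal E_a))$. Divide by $L$ and use $\mathbb E|Z|=O(\sqrt L)$. ∎

*Proof of Proposition 3.1.* We work along a sequence attaining the relevant limit inferior, which we may assume finite.

Take $A=[K]$. When $p_a>0$, the allocation $w^a/p_a$ certifies $a$, so $2|w^a|\ge p_aT^*$. Summing over correct answers gives the first bound.

Now take $A=\{i\}$ with $i\notin F$. In cPSI, moving $\mu_i$ into $P\setminus\mathcal D$ violates (A2). In e-cPSI, moving it into $P$ falsifies $i\in I$, and moving it out of $\mathcal D$ falsifies $i\in S$. Thus $w_i^ar_i^2\ge p_a$ for every correct $a$, and we sum again. ∎

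## B Lower Bounds on the Price

### B.1 From a family of points to a bandit instance

**Lemma B.1.** *Let $o_1,\dots,o_N\in(0,\infty)^k$ be such that every $y\in\mathbb R^k$ with $\|y\|<1$ lies below some $o_j$. Let $X$ be a random point of $\mathbb R_+^k$ with $\|X\|^2=s\le1$, and suppose that $\mathbb E[g(o_j-X)^2]\le\rho$ for all $j$, where $\rho>0$. Then, for every $\eta\in(0,1)$,*
$$R_c(k+2,N+1)\ge\frac{\eta^2}{\rho}\Big[c(1-\eta^2)(1-s)-(c-1)\Big].$$

*Proof.* **Step 1: The instance.** Let $d=k+2$, $P=\{x:x(d)\ge0\}$ and $M\ge2$. The means are
$$\mu_0=(0,\dots,0,-\eta),\qquad\mu_j=\big(o_j,\ (N+1-j)M,\ jM\big)\quad(1\le j\le N).$$
This instance is regular, and $F=O^*=\{1,\dots,N\}$.

If arm $0$ moves by less than $\eta$, it remains infeasible. If the other arms move by less than $M/2$, they remain feasible and incomparable. The weights $\eta^{-2}$ on arm $0$ and $4/M^2$ elsewhere therefore certify an answer, and
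$$T^*\le2(\eta^{-2}+4N/M^2).\tag{2}$$

A point belongs to $\mathcal D$ if its first $k$ coordinates have norm less than $1$ and its last two are at most $M$. Hence $r_0^2\ge1$ in e-cPSI and $r_0^2\ge1+\eta^2$ in cPSI.

**Step 2: The alternatives.** Consider a strategy that is $(c,R)$-competitive at $\mu$. Apply Lemma A.1 to all arms, and let $w$ be the sum of the $w^a$ over correct answers. Then $w_0\le c/r_0^2$ and $2|w|\le RT^*$.

Fix $x\in\mathbb R_+^k$ with $\|x\|^2=s$, and put $G(x)=\sum_{j\ge1}w_j\,g(o_j-x)^2$. Replace the first $k$ coordinates of $\mu_0$ by $x$. Lower each $\mu_j$ by slightly more than $g(o_j-x)$, in a coordinate where $o_j-x$ is smallest. After these changes, no arm dominates arm $0$.

*Case 1: cPSI.* Also raise the last coordinate of arm $0$ to zero, which makes it feasible. Lemma A.1 gives $w_0(s+\eta^2)+G(x)\ge1$, so
$$G(x)\ge1-c\,\frac{s+\eta^2}{1+\eta^2}.$$

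*Case 2: e-cPSI.* There are two correct answers, which we index by the label $S$ or $I$ of arm $0$. The alternative above gives $w_0^Ss+G(x)\ge p_S$. Moving only arm $0$ to the origin gives $w_0^I\eta^2\ge p_I$. Adding the two,
$$G(x)\ge1-c\max(s,\eta^2).$$

**Step 3: Averaging.** Both $(s+\eta^2)/(1+\eta^2)$ and $\max(s,\eta^2)$ are at most $1-(1-\eta^2)(1-s)$. In either case, therefore,
$$c(1-\eta^2)(1-s)-(c-1)\le\mathbb E[G(X)]\le\rho|w|\le\rho R\,(\eta^{-2}+4N/M^2),$$
where the last step uses (2). Let $M\to\infty$. ∎

### B.2 Proof of Theorem 3.3

**Lemma B.2.** *For every $k\ge1$ and $h\in(0,1)$, there is a random $X\in\mathbb R_+^k$ with $\|X\|^2=1-h$ such that*
$$\mathbb E[g(o-X)^2]\le33\,k\,h^{k+1}\qquad\text{for all }o\geq0\text{ with }\|o\|\le1.$$

*Proof.* If $t=g(o-X)>0$, then $o\geq X+t\mathbf 1$, so $1\ge\|X+t\mathbf 1\|\ge\|X\|+t$. Thus $t\le1-\sqrt{1-h}\le h$, and it suffices to arrange that
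$$\mathbb P(X\le o)\le33kh^{k-1}.$$
This holds for any $X$ if $h^k>1/4$, so assume $h^k\le1/4$.

Let $U(1),\dots,U(k)$ be independent. Each equals $0$ with probability $h$ and is otherwise a standard exponential variable. For a real $v\ge0$,
$$\mathbb E\big[\mathbf 1_{U(l)\le v}\,e^{U(l)/h}\big]=h+(1-h)\int_0^ve^{u(1-h)/h}\,du=h\,e^{v(1-h)/h}.$$
By independence, for a vector $v\ge0$,
$$\mathbb E\big[\mathbf 1_{U\le v}\,e^{|U|/h}\big]=h^ke^{|v|(1-h)/h}.\tag{3}$$

Put $\sigma=|U|/(1-h)$, which has mean $k$. The event $\mathcal G=\{0<\sigma\le2k\}$ has probability at least $1-h^k-1/2\ge1/4$. On $\mathcal G$, set $X(l)=\sqrt{U(l)/\sigma}$, so that $\|X\|^2=1-h$.

Let $j\geq1$ be an integer, and suppose that $X\le o$ and $(j-1)h<\sigma\le jh$. Then $U\le v$, where $v(l)=jh\,o(l)^2$ and $|v|\le jh$. Also $|U|/h\ge(j-1)(1-h)$. By (3), this event has probability at most $e\,h^k$.

At most $\lceil2k/h\rceil\le3k/h$ values of $j$ occur on $\mathcal G$. Hence $\mathbb P(X\le o\mid\mathcal G)\le12e\,kh^{k-1}\le33kh^{k-1}$, and we take the law of $X$ given $\mathcal G$. ∎

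*Proof of Theorem 3.3.* Let $k=d-2$, $\eta^2=1/(k+1)$ and $h=(1+1/k)^2/\kappa$. If $h\ge1$, then $\kappa^k\le e^2$, and the claim follows because the price is at least $1$ by Proposition 3.1. Assume $h<1$.

For small $\omega>0$, let the $o_j$ be all points of norm at most $1+\omega$ whose coordinates are positive multiples of $\omega/\sqrt k$. Rounding up shows that every point of the unit ball lies below one of them. Apply Lemma B.1 to $(1+\omega)X$, with $X$ from Lemma B.2. Here
$$s=(1+\omega)^2(1-h),\qquad\rho=33(1+\omega)^2kh^{k+1}.$$
Letting $\omega\to0$ gives
$$\sup_KR_c(d,K)\ge\frac{c(1-\eta^2)h-(c-1)}{33\,k(k+1)\,h^{k+1}}.$$
The numerator equals $(c-1)/k\ge1/(k\kappa)$. Since $(1+1/k)^{k+1}\le4$, we have $h^{k+1}\le16\kappa^{-k-1}$. The right side is thus at least $\kappa^k/(528k^2(k+1))$. ∎

### B.3 Proof of Theorem 3.4

**Step 1: The points.** Since $c<n+1$, we can fix an integer $b\ge2$ and then $\eta\in(0,1)$, both depending only on $c$, such that
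$$s:=\frac{b}{(b-1)(n+1)}<\frac1c,\qquad\theta:=c(1-\eta^2)(1-s)-(c-1)>0.$$

Let $q>n$ and $\ell,m\ge1$ be integers with $mb\ell q\le d-2$. Among the $k=d-2$ coordinates, form $m$ disjoint *groups*. Each group consists of $b\ell$ disjoint *blocks* of $q$ coordinates. Define $\alpha\in(0,1)$ by
$$\alpha^{-2}=m(b-1)\ell(n+1).$$

A point $o$ is specified by choosing one group, $\ell$ of its blocks, and $n$ coordinates in each chosen block. It equals $\alpha$ on the other $q-n$ coordinates of each chosen block, and $1$ everywhere else. With $H=ebq^n$, the number of points is
$$N=m\binom{b\ell}{\ell}\binom qn^{\ell}\le mH^\ell .$$

**Step 2: They dominate the unit ball.** Let $\|y\|<1$. Call a block *crowded* if $y$ exceeds $\alpha$ on more than $n$ of its coordinates. There are fewer than $1/((n+1)\alpha^2)=m(b-1)\ell$ crowded blocks. Some group therefore has at least $\ell$ blocks that are not crowded. Choose $\ell$ of them, and in each choose $n$ coordinates that include all those where $y>\alpha$. The resulting point $o$ satisfies $y\le o$.

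**Step 3: The random point.** Independently in each block, let $X$ equal $\alpha$ on one uniformly chosen coordinate. All its other coordinates are zero. Then $\|X\|^2=mb\ell\alpha^2=s$.

We always have $g(o-X)\le\alpha$. Moreover, $g(o-X)=0$ unless $X$ picks one of the $n$ chosen coordinates in each of the $\ell$ blocks chosen by $o$. Hence
$$\mathbb E[g(o-X)^2]\le\alpha^2(n/q)^\ell\le m^{-1}(n/q)^\ell .$$
If $K\ge mH^\ell+1$, Lemma B.1 yields
$$R_c(d,K)\ge\eta^2\theta\,m\,(q/n)^\ell.\tag{4}$$

**Step 4: The parameters.** Fix $q$ so large that $q/n\ge H^{1/n-\gamma/2}$. Let $m=\lfloor d/(C\log K)\rfloor\geq1$, and let $\ell$ be the largest integer with $mH^\ell\le K/2$.

For $C$ large enough, $d\le K$ gives $K/(2m)\ge(C\log K)/2\ge H$, so $\ell\ge1$. Also $\ell\le\log K$, so $mb\ell q\le bqd/C\le d-2$. Thus (4) applies.

Since $K/(2mH)\le H^\ell\le K$,
$$R_c(d,K)\ge\eta^2\theta\,(2H)^{-1/n}\,m^{1-1/n}K^{1/n-\gamma/2}.$$
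We conclude using $m\ge d/(2C\log K)$ and $\log K=O(K^{\gamma/2})$. ∎

### B.4 Proof of Proposition 3.5

For $\zeta\in(0,1)$, take
$$P=\{x:x(1)\le\zeta^2x(2)\},\qquad\mu_1=(\zeta,\ 3/\zeta^2),\qquad\mu_2=(1,0).$$
The instance is regular. Arm 1 is feasible with margin at least $1$, and arm 2 is infeasible with margin at least $1/\sqrt2$. So the allocation $(1,2)$ certifies $O^*=\{1\}$, and $T^*\le6$.

Every point of $P\setminus\mathcal D$ has second coordinate above $1/\zeta$, so $r_2\ge1/\zeta$. For a $(c,R)$-competitive strategy, the allocation of Lemma A.1 therefore has $w_2\le c\zeta^2$ and $w_1\le3R$.

Move arm 2 to the origin, and move the first coordinate of arm 1 just below zero. Arm 2 becomes feasible and undominated, so
$$1\le w_2+\zeta^2w_1\le\zeta^2(c+3R).$$
This is false for small $\zeta$. ∎

The violation limit alone can be met on this instance. The feasible points within $r_2/\sqrt c$ of $\mu_2$ form a compact set strictly below $\mu_1$, so $w_2=c/r_2^2$ certifies $O^*$ once $w_1$ is large enough.

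## C Analysis of Algorithm 1

### C.1 Proof of Proposition 4.1

**Correctness.** In each test, $\|\bar X-\mu\|_t$ is, conditionally on the past, the norm of a standard Gaussian vector in $\mathbb R^{Kd}$. By Gaussian concentration, the true instance violates (1) with probability at most $\beta$. The levels $\beta$ sum to at most $\delta$.

Now fix a regular $\mu$. The constants below may depend on $\mu$, $P$ and $R$, but not on $\delta$.

**The pilot.** It uses $O(\sqrt L)$ pulls. Let $\mathcal G$ be the event that every coordinate of $\hat\mu-\mu$ is at most $\epsilon=L^{-1/8}$ in absolute value. Its complement has probability $\exp(-\Omega(L^{1/4}))$. Line 2 always uses $O(L^2)$ pulls, so its expected cost outside $\mathcal G$ is $o(1)$.

**The main test.** On $\mathcal G$ and for large $L$, $\hat\mu$ is regular and has the same $F$ and $O^*$ as $\mu$.

If $y$ is outside the dominated region of one of these two instances, then $y+\epsilon\mathbf 1$ is outside that of the other. This shift preserves a monotone $P$. Hence $|r_i(\hat\mu)-r_i(\mu)|\le2\epsilon\sqrt d$.

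If $w$ certifies $a$ at $\mu$, the triangle inequality shows that $(1+O(\epsilon))w$ certifies $a$ at $\hat\mu$. Hence $T^*(\hat\mu)\le T^*(\mu)+o(1)$.

So on $\mathcal G$, line 2 uses at most $(RT^*(\mu)+o(1))L$ pulls. At most $(2c/r_i(\mu)^2+o(1))L$ of them go to each $i\notin F$.

On $\mathcal G$ we also have $\|\hat\mu-\mu\|_t=O(L^{3/8})$. With probability tending to one, $\|\bar X-\mu\|_t\le L^{3/8}$. Every $\lambda$ satisfying (1) then has
$$\|\lambda-\hat\mu\|_t\le\sqrt{2L}+O(L^{3/8})<\sqrt{2L(1+L^{-1/16})},$$
and therefore $\|\lambda-\hat\mu\|_{w(\hat\mu)}<1$. The answer certified by $w(\hat\mu)$ is correct for all such $\lambda$, so the algorithm stops.

**The fallback.** Line 3 is thus reached with probability $o(1)$, and it uses fresh samples. Some answer is correct on a neighborhood of $\mu$. Once $2^s$ exceeds a large multiple of $L$, test $s$ therefore fails to stop with probability $\exp(-\Omega(2^s))$. The conditional expected cost of line 3 is $O(L)$, and its overall contribution is $o(L)$. ∎

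### C.2 Proof of Lemma 4.3

Let $i\in J'$. The set $Q_i$ is closed and satisfies $Q_i+\mathbb R_+^d\subset Q_i$. In e-cPSI, the closed set $\psi_i(\mathcal D)$ contains the open unit ball, and hence the closed one. In cPSI, it contains the intersection of $\psi_i(P)$ with the open unit ball. This intersection is nonempty because $\eta_i<r_i$. By convexity, its closure is the intersection with the closed ball. Thus $(Q_i,\mathcal O_i)$ is a cover.

Let $a$ be an answer certified by $w^*$. In cPSI, put $a'=a$. In e-cPSI, obtain $a'$ from $a$ by placing $J'$ in $S$ and $J\setminus J'$ in $I$. Given $\lambda$ with $\|\lambda-\mu\|_w<1$, we show that $a'$ is correct for $\lambda$.

**Case 1: Arms outside $J$.** Reset the means of the arms of $J$ to their values in $\mu$. The resulting instance is at $w^*$-distance less than $1$ from $\mu$, so $a$ is correct for it. Conditions (A1) and (A2) for arms outside $J$ do not involve the means in $J$. They therefore hold for $\lambda$.

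**Case 2: $i\in J\setminus J'$.** Here $\|\lambda_i-\mu_i\|<r_i=\eta_i$, so $\lambda_i\notin P$.

**Case 3: $i\in J'$.** Suppose that (A2) fails for $i$. Then no arm of $O^*$ dominates $i$ under $\lambda$, and in cPSI also $\lambda_i\in P$. Hence $x=\psi_i(\lambda_i)_+$ belongs to $Q_i$, and $\|\lambda_i-\mu_i\|\ge r_i\|x\|$.

Each $j\in O^*$ has a coordinate $l$ with $\lambda_j(l)\le\lambda_i(l)$, which gives
$$\|\lambda_j-\mu_j\|\ge\big(\mu_j(l)-\lambda_i(l)\big)_+\ge r_i\,g(\psi_i(\mu_j)-x).$$
The shield inequality now yields $\|\lambda-\mu\|_w^2\ge1$, a contradiction. ∎

## D Construction of Shields

By Proposition 4.1, it suffices to construct a $(c,R)$-allocation for each regular instance.

### D.1 Proof of Theorem 4.5

**Lemma D.1.** *Let $(Q,\mathcal O)$ be a cover with at most $K$ points, let $\mathcal X\subset Q$ be compact, and let $n\ge1$ and $\zeta>0$. Suppose that $\|x_1\vee\dots\vee x_n\|\le1-2\zeta$ for all $x_1,\dots,x_n\in\mathcal X$. Then there is $z\ge0$ with*
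$$|z|\le\zeta^{-2}d^{1-1/n}K^{1/n}\qquad\text{and}\qquad\sum_oz_o\,g(o-x)^2\ge1\quad\text{for all }x\in\mathcal X .$$

*Proof.* We may assume that $\mathcal X$ is nonempty.

**Step 1: The cost of escaping.** We claim that every $y\in Q$ satisfies
$$\sum_og(o-y)^2\ge(1-\|y\|)_+^2.\tag{5}$$
Assign each $o$ to a coordinate where $o-y$ is smallest. Let $v(l)$ be the largest $g(o-y)$ among the points assigned to $l$, or zero if there are none. For $\epsilon>0$, the point $y+v+\epsilon\mathbf 1\in Q$ lies below no $o$, so its norm exceeds $1$. Thus $\|v\|\ge1-\|y\|$, while $\|v\|^2\le\sum_og(o-y)^2$.

**Step 2: Independent copies.** Let $X_1,\dots,X_n$ be independent, with an arbitrary common law on $\mathcal X$. Put
$$\rho=\max_o\mathbb E[g(o-X_1)^2],\qquad t=\zeta/\sqrt d,\qquad Y=(X_1\vee\dots\vee X_n)+t\mathbf 1.$$
Then $Y\in Q$ and $\|Y\|\le1-\zeta$. For each $o$,
$$g(o-Y)^2\le g(o-X_1)^2\prod_{j=2}^n\mathbf 1_{g(o-X_j)>t}.$$
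By (5), independence and Markov's inequality, $\zeta^2\le K\rho\,(\rho/t^2)^{n-1}$. This rearranges to
$$\rho\ge\zeta^2d^{-(1-1/n)}K^{-1/n}=:\rho_0.$$

**Step 3: Duality.** This bound holds for every law on the compact set $\mathcal X$, and $g$ is continuous. The minimax theorem gives a probability vector $\pi$ on $\mathcal O$ with $\sum_o\pi_og(o-x)^2\ge\rho_0$ on $\mathcal X$. Take $z=\pi/\rho_0$. ∎

*Proof of Theorem 4.5.* Suppose that each $(Q_i,\mathcal O_i)$ has a shield $z^i$ with $|z^i|\le W$. Starting from $w^*$, lower the weights on $J$ to $c/r_i^2$ and add $\sum_{i\in J'}z^i/r_i^2$ on $O^*$. Lemma 4.3 applies. Since $1/r_i^2<w_i^*/c$ on $J$, the result is a $(c,1+W/c)$-allocation.

It remains to bound $W$. The shield inequality needs checking only for $\|x\|^2\le1/c$.

**Case 1: $n<c$.** Take $\mathcal X=\{x\in Q:\|x\|^2\le1/c\}$. The maximum of $n$ of its points has norm at most $\sqrt{n/c}\le1-(c-n)/(2c)$. Lemma D.1 with $\zeta=(c-n)/(4c)$ gives
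$$W\le16c^2(c-n)^{-2}d^{1-1/n}K^{1/n}.$$

**Case 2: $n=c\ge2$.** For each coordinate $l$, take
$$\mathcal X_l=\{x\in Q:\ \|x\|^2=1/n,\ x(l)^2\ge1/(nd)\}.$$
Any $n$ points of $\mathcal X_l$ overlap in coordinate $l$, so their maximum has squared norm at most
$$1-\frac{n-1}{nd}\le1-\frac1{2d}.$$
Lemma D.1 applies to each $\mathcal X_l$ with $\zeta=1/(8d)$.

Every $x\in Q$ with $\|x\|^2\le1/n$ lies below a point of some $\mathcal X_l$, and $g(o-x)$ is nonincreasing in $x$. The sum of the $d$ vectors given by the lemma is therefore a shield, and $W\le64d^4K^{1/n}$. ∎

### D.2 Proof of Theorem 4.4

**Lemma D.2.** *Let $(Q,\mathcal O)$ be a cover, $s>1/c$ and $\xi\in\mathbb R_+^{\mathcal O}$. Suppose that $\sum_{o\ge y}\xi_o\ge1$ for every $y\in Q$ with $\|y\|^2\le s$. Then $d\,\xi/(s-1/c)$ is a shield.*

*Proof.* Let $x\in Q$ with $\|x\|^2\le1/c$, and set $t=(\sqrt s-\|x\|)/\sqrt d$. The hypothesis applied to $y=x+t\mathbf 1$ gives $\sum_o\xi_og(o-x)^2\ge t^2$. The left side of the shield inequality is thus at least
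$$\frac{\|x\|^2}{1/c}+\frac{(\sqrt s-\|x\|)^2}{s-1/c},$$
which is at least $1$ by the Cauchy–Schwarz inequality. ∎

Call a coordinate of $o$ *large* if it is at least $1$. Among the points $o\ge0$ of a cover, let $\mathcal O^{(2)}$ be those with at least two large coordinates, and $\mathcal O^{(1)}$ the others. A point with a negative coordinate lies above no point of $Q$.

**Lemma D.3.** *Let $(Q,\mathcal O)$ be a cover, $d\ge3$ and $h\in(0,1)$. There is $\xi\ge0$, supported on $\mathcal O^{(2)}$, with*
$$|\xi|\le\binom d2\binom d3h^{3-d}$$
*and the following property. If $y\in Q$ has $\|y\|^2\le1-h$ and lies below no point of $\mathcal O^{(1)}$, then $\sum_{o\ge y}\xi_o\ge1$.*

*Proof.* For each pair $B$ of coordinates, fix a third coordinate $e_B$, and let $\Gamma_B$ be the remaining $d-3$. Let $\mathcal O_B$ be the set of points of $\mathcal O^{(2)}$ that are large on $B$.

Draw $U$ uniformly from $\{u\in\mathbb R_+^{\Gamma_B}:|u|\le1\}$, which has volume $1/(d-3)!$. When $d=3$, this is a single point of volume one. Consider the $o\in\mathcal O_B$ with $o(l)^2\ge U(l)$ for all $l\in\Gamma_B$. If there are any, select one maximizing $o(e_B)$, breaking ties in a fixed order. Let $\pi_B(o)$ be the probability of selecting $o$, and set
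$$\xi=\binom d3h^{3-d}\sum_B\pi_B.$$
This has the stated total weight.

Fix $y$ as in the statement, and consider the simplex
$$\Sigma=\big\{(y(l)^2+v(l))_{l\le d}:\ v\ge0,\ |v|\le h\big\},$$
of volume $h^d/d!$. For $u\in\Sigma$, the coordinatewise root $\sqrt u$ lies above $y$, belongs to $Q$, and has norm at most $1$. It therefore lies below a point of $\mathcal O$, necessarily in $\mathcal O^{(2)}$. So $\Sigma$ is the union of the sets
$$\Sigma_B=\{u\in\Sigma:\sqrt u\le o\text{ for some }o\in\mathcal O_B\}.$$

Suppose that $U$ is the projection of some $u\in\Sigma_B$, with $\sqrt u\le o'\in\mathcal O_B$. Then $o'$ is a candidate, so some $o$ is selected. This $o$ is at least $y$ on $\Gamma_B$ by the selection rule, and on $B$ because it is large there. Also $o(e_B)\ge o'(e_B)\ge y(e_B)$. Hence $o\ge y$.

Each fiber of $\Sigma$ under the projection has three-dimensional volume at most $h^3/6$. The projection of $\Sigma_B$ thus has volume at least $6\,\mathrm{vol}(\Sigma_B)/h^3$, and
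$$\sum_B\sum_{o\ge y}\pi_B(o)\ge(d-3)!\cdot\frac6{h^3}\cdot\frac{h^d}{d!}=h^{d-3}\Big/\binom d3 .$$
This proves the lemma. ∎

*Proof of Theorem 4.4.* Take $h=(1-1/d)/\kappa$ and $s=1-h$. Then $s-1/c=1/(d\kappa)$ and $h^{3-d}\le e\,\kappa^{d-3}$.

**Step 1: A shield.** Fix $i\in J'$, and identify the arms of $O^*$ with their points in $\mathcal O_i$. Let $\xi^i$ be given by Lemma D.3. By Lemma D.2, the vector
$$d^2\kappa\,\big(\xi^i+\mathbf 1_{\mathcal O_i^{(1)}}\big)\tag{6}$$
is a shield for $(Q_i,\mathcal O_i)$.

**Step 2: Most arms of $\mathcal O_i^{(1)}$ already have large weight.** Split $\mathcal O_i^{(1)}$ into $d$ classes, so that in class $l$ all coordinates other than $l$ lie in $[0,1)$. In each nonempty class $l$, choose a *leader* with the largest $l$-th coordinate. Let $\mathcal L_i$ be the set of leaders, so $|\mathcal L_i|\le d$.

Let $j$ be another arm of a class with leader $j'$. Then $\|(\mu_j-\mu_{j'})_+\|^2\le d\,r_i^2$. Moving $\mu_j$ to $\mu_j\wedge\mu_{j'}$ makes $j$ dominated by $j'$, which violates (A1). Since $w^*$ certifies an answer,
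$$d\,r_i^2\,w_j^*\ge1\qquad\text{for all }j\in\mathcal O_i^{(1)}\setminus\mathcal L_i.\tag{7}$$

**Step 3: The allocation.** Set $w_i=c/r_i^2$ on $J$. For $j\in O^*$, set
$$w_j=d^3\kappa\,w_j^*+\sum_{i\in J'}\frac{d^2\kappa}{r_i^2}\big(\xi^i_j+\mathbf 1_{j\in\mathcal L_i}\big).$$
Keep $w=w^*$ on the other arms. By (7), the vector $(r_i^2w_j)_{j\in O^*}$ is at least (6) for every $i\in J'$. Lemma 4.3 shows that $w$ certifies an answer.

Finally, $\sum_{i\in J'}r_i^{-2}\le|w^*|$ and $\binom d2\binom d3\le d^5/12$. For $d\ge3$, this gives
$$|w|\le\Big[d^3\kappa+d^2\kappa\Big(d+\frac{e}{12}\,d^5\kappa^{d-3}\Big)\Big]|w^*|\le d^7\kappa^{d-2}\,|w^*|.$$
Thus $w$ is a $(c,d^7\kappa^{d-2})$-allocation. ∎
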